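# A NONMONOTONE FILTER QP-FREE METHOD FOR DEGENERATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a QP-free method, with an arbitrary starting point and no penalty function, for minimizing a $C^1$ function subject to $m$ inequality constraints of class $C^1$. Suppose that the iterates are bounded, and that the constraints either satisfy a local error bound or are definable in an o-minimal structure. In the second case, which includes analytic constraints, no constraint qualification is imposed. We prove that one of two alternatives holds. Either all accumulation points are infeasible stationary points of the constraint violation, or every primal-dual accumulation point is a KKT pair and every primal accumulation point satisfies the complementary approximate KKT condition. Under the error bound the multipliers are bounded. If the error bound holds and the gradients are Lipschitz continuous, an unscaled $\varepsilon$-KKT pair or an $\varepsilon$-stationary infeasible point is found after $O(\varepsilon^{-2}(1+\log m))$ linear systems in total.

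2020 *Mathematics Subject Classification:* 90C30; 65K05; 90C60

*Keywords:* inequality constrained optimization, QP-free method, filter, error bound, global convergence, complexity

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1.1}$$

where $f,g_i\colon R^n\to R$ are continuously differentiable. An equality constraint may be entered as two inequalities.

QP-free methods replace the quadratic subproblem of sequential quadratic programming by systems of linear equations. Panier, Tits and Herskovits [26] and Qi and Qi [29] developed feasible methods of this kind, and Tang et al. [31] recently extended them to manifolds. These analyses use linear independence of the active gradients. Pu, Zhou and Zhang [28] avoid that assumption with a method that needs feasible iterates. Degeneracy is a particular difficulty for QP-free methods, because a linear system does not control the signs of the multipliers.

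The filter of Fletcher and Leyffer [16] judges trial points without a penalty function. Convergence results for filter methods with a restoration procedure are given in [17, 22]. Wang et al. [32] combined a filter with an infeasible QP-free method, and Su and Ren [30] proposed a nonmonotone variant. The main theorem of [30] asserts that every accumulation point of the primal-dual sequence is a KKT pair. It assumes bounded iterates, $C^2$ data, uniform bounds on the Hessian estimates, and linear independence of the gradients in a working set that contains all active and violated constraints. It gives no rate, and its acceptance rule needs a correction (Remark 2).

Much weaker hypotheses suffice for methods that solve optimization subproblems. Limit points of the outer iterates of augmented Lagrangian methods have been analysed under cone continuity [3], a Łojasiewicz inequality [4] and a local error bound [1]. Exact penalty methods need $O(\varepsilon^{-2})$ convex subproblems when the penalty parameter stays bounded [10]. The same number of subproblems is obtained by Bellavia et al. [6] under a full rank assumption, and by Li and Milz [24] for a Fritz John residual. Solving such a subproblem by standard path following costs order $\sqrt m$ linear systems, up to logarithms.

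Solving the subproblems by first-order methods raises the total cost to about $\varepsilon^{-3}$ [14]. For equality constraints, a quadratic penalty method with one linear system per iteration attains $O(\varepsilon^{-5/2})$ [15]; see also [19]. Exponents below 2 are available with more smoothness and strictly feasible iterates [21, 25]. Degenerate problems, however, often have no strictly feasible point. Moreover, the Fritz John conditions hold for every objective at a feasible point where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails.

In this paper we construct a QP-free method for such problems. Provided that its iterates are bounded, it has the following properties.

1. The conclusion of [30, Theorem 1] holds for $C^1$ data, with bounded multipliers, when linear independence is replaced by a local error bound. The only exception is that all accumulation points may be infeasible and stationary for the violation (Theorem 1).
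2. For definable constraints and any $C^1$ objective, the same alternative holds with no constraint qualification, although the multipliers may then be unbounded.
3. Under the error bound and with Lipschitz gradients, $O(\varepsilon^{-2}(1+\log m))$ linear systems give an unscaled $\varepsilon$-KKT pair or an $\varepsilon$-stationary infeasible point (Theorem 2). The constant depends on the error bound and on bounds for the data, and not otherwise on $n$ or $m$.
4. No feasible starting point, penalty function, strict complementarity or external restoration procedure is used.

To our knowledge, the first two properties are new for QP-free filter methods. We also know of no earlier method for (1.1) that, under an error bound alone, needs order $\varepsilon^{-2}$ linear systems with only a logarithmic factor in $m$. We prove no local superlinear rate and report no numerical tests.

Several ingredients are known. Log-sum-exp smoothing with a decreasing parameter is used in [27], and the stability of its curvature on small balls is exploited in convex optimization in [5, 9]. Short steps at a small positive level of violation appear in [7, 11], and a shrinking bound on the violation appears in [18]. Sums of normalized gradients are used as directions in [12]. Reference values of maximum type come from [20, 30]. Reading nonnegative multipliers from a short Newton step is familiar from interior point methods.

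Our contribution is a way to combine these. Two consecutive values of a regularization parameter give both a nonnegative multiplier and a descent direction whose slope dominates the residual of that multiplier. The resulting decrease pays for all the linear systems used to find them.

Section 2 states the algorithm, Section 3 proves global convergence, and Section 4 gives the complexity bound.

## 2. The algorithm

Let $X$ be the feasible set, $g=(g_1,\dots,g_m)^T$ and $A(x)=(\nabla g_1(x),\dots,\nabla g_m(x))$. Let $\Delta=\{y\in R^m\mid y\ge0,\ \sum_i y_i=1\}$. The norm $\|\cdot\|$ is Euclidean.

**Definition 1.** The constraint violation is $h(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. For $\lambda\ge0$ and $y\in\Delta$, put

$$R(x,\lambda)=\|\nabla f(x)+A(x)\lambda\|+h(x)+\sum_{i\in I}\lambda_i|g_i(x)|,$$

$$S(x,y)=\|A(x)y\|+h(x)-y^Tg(x).$$

A point $x$ is an *infeasible stationary point* if $h(x)>0$ and $S(x,y)=0$ for some $y\in\Delta$.

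The pair $(x,\lambda)$ is a KKT pair exactly when $R(x,\lambda)=0$. An infeasible point is stationary exactly when zero belongs to the Clarke subdifferential of $h$ there.

Set $\ell=1+\log m$. For a tolerance $\tau>0$, let $\mu=\tau/\ell$ and

$$h_\tau(x)=\mu\log\sum_{i\in I}e^{g_i(x)/\mu},\qquad p_i=e^{(g_i(x)-h_\tau(x))/\mu}.$$

Then $p\in\Delta$ and $b:=\nabla h_\tau(x)=A(x)p$. We also have

$$\max_i g_i\le h_{\tau/2}\le h_\tau\le\max_i g_i+\tau,\qquad \sum_{i\in I}p_i(h_\tau-g_i)=-\mu\sum_{i\in I}p_i\log p_i\le\tau.\tag{2.1}$$

Within one iteration we omit the index $k$ and the argument $x=x^k$, and we write $a_i=\nabla g_i(x)$.

**Definition 2.** An iteration is an *$h$-iteration* if $h_\tau(x)>8\tau$, and an *$f$-iteration* otherwise. An $f$-iteration is *free* if $h_\tau(x)<6\tau$ or $\|\nabla f\|\le\tau$, and *bent* otherwise.

At an iteration that is not free, choose a symmetric matrix $H$ with eigenvalues in $[1/\beta,\beta]$, where $\beta\ge1$ is a fixed parameter. The identity is always admissible. Put

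$$\sigma_0=\begin{cases}\tau&\text{at an $h$-iteration},\\ \tau/\|\nabla f\|&\text{at a bent iteration},\end{cases}\qquad \sigma_j=2^j\sigma_0,\qquad \Gamma=\max\{1,\max_i\|a_i\|\}.$$

The working set and the coefficient matrix are

$$W=\{i\in I\mid p_i\ge\sigma_0/m\},\qquad B_j=\sigma_jH+\sum_{i\in W}p_ia_ia_i^T.$$

The matrix $B_j$ is positive definite whatever the rank of $A$. Pass $j$ of the inner loop solves the two systems

$$B_jd_j^0=-\nabla f,\qquad B_jd_j^1=-b,\tag{2.2}$$

and forms

$$d_j=\theta_jd_j^0+d_j^1,\qquad \theta_j=\begin{cases}0&\text{at an $h$-iteration},\\ \big(b^Td_j^1/\nabla f^Td_j^0\big)^{1/2}&\text{at a bent iteration}.\end{cases}\tag{2.3}$$

The filter $\mathscr F$ is a list of at most $M+1$ pairs, the newest of which is $(h_{\tau_k}(x^k),f(x^k))$. Let $\bar h_k$ and $\bar f_k$ be the largest first and second components in the list. For a unit search direction $u$, define the slope

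$$\pi=\begin{cases}-b^Tu&\text{at an $h$-iteration},\\ -\nabla f^Tu&\text{at an $f$-iteration}.\end{cases}$$

**Definition 3.** At an $h$-iteration, the point $x+tu$ is *acceptable* if

$$h_\tau(x+tu)\le\bar h_k-\gamma t\pi.$$

At an $f$-iteration, it is *acceptable* if

$$f(x+tu)\le\bar f_k-\gamma t\pi\quad\text{and}\quad h_\tau(x+tu)\le8\tau.$$

**Algorithm 1.**

**Step 1.** Choose $x^0\in R^n$, $\tau_0\in(0,1]$, $\gamma\in(0,1/2]$, $\beta\ge1$ and an integer $M\ge0$. Set $\mathscr F=\{(h_{\tau_0}(x^0),f(x^0))\}$, $e_{-1}=+\infty$, $t_{-1}=0$ and $k=0$.

**Step 2.** If the iteration is not free, go to Step 3. Otherwise set $J=0$ and $\hat\lambda^k=0$. If $\|\nabla f\|\le\tau$, call the iteration *closing*; if not, set $u=-\nabla f/\|\nabla f\|$. Go to Step 5.

**Step 3.** Compute $d_0,d_1,\dots$ from (2.2) and (2.3), up to the first index $J$ with $\Gamma\|d_J\|\le1/2$. If $J=0$, call the iteration *closing*; if not, set $u=d_{J-1}/\|d_{J-1}\|$.

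**Step 4.** Set

$$z_i=\begin{cases}p_i(1+a_i^Td_J),&i\in W,\\ p_i,&i\notin W,\end{cases}\qquad y^k=z/\|z\|_1.$$

If $\theta_J>0$ and $R(x,z/\theta_J)\le R(x,0)$, set $\hat\lambda^k=z/\theta_J$. Otherwise set $\hat\lambda^k=0$.

**Step 5.** Set $e_k=\min\{R(x^k,\hat\lambda^k),\ e_{k-1}+t_{k-1}\}$. If the first term attains the minimum, set $\lambda^k=\hat\lambda^k$. Otherwise set $\lambda^k=\lambda^{k-1}$.

**Step 6.** If the iteration is closing, set $x^{k+1}=x^k$, $t_k=\pi_k=0$, $\tau_{k+1}=\tau_k/2$ and $\mathscr F=\{(h_{\tau_{k+1}}(x^k),f(x^k))\}$. In that case increase $k$ by one and go to Step 2.

**Step 7.** Let $t_k$ be the first number $t$ among $\mu,\mu/2,\mu/4,\dots$ for which $x^k+tu$ is acceptable. Set $x^{k+1}=x^k+t_ku$ and $\tau_{k+1}=\tau_k$.

**Step 8.** Subtract $\gamma t_k\pi_k$ from all first components in $\mathscr F$ at an $h$-iteration, and from all second components at an $f$-iteration. Append $(h_{\tau_k}(x^{k+1}),f(x^{k+1}))$ and keep the newest $M+1$ pairs. Increase $k$ by one and go to Step 2.

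No stopping test is included, so that the sequence is infinite. In practice one stops when $R(x^k,\hat\lambda^k)$ is small, or when $S(x^k,y^k)$ is small and $h(x^k)$ is not.

**Remark 1.** The matrices of one iteration differ by multiples of $H$, so one reduction to tridiagonal form serves all passes. Our bounds nevertheless count every system separately. The $h$-iterations do the work of restoration, and they are counted as well. Step 5 only selects the reported multiplier and does not affect $x^k$.

**Remark 2.** The rule in [30, Definition 6] accepts every feasible trial point, and this is too weak for [30, Theorem 1]. In the notation of that paper, take $f(x)=\sqrt{1+x^2}$ and $g_1(x)=x-r$ with $r>1+\varepsilon_1\varphi_{\max}$. Start at $x=1$ and use exact Hessians. The working set is empty and the direction is $-2x^k$, so the iterates alternate between $1$ and $-1$. All four assumptions of [30] hold, but neither point is a KKT point. For this reason Definition 3 prescribes which of the two quantities must decrease.

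## 3. Global convergence

We use the following assumptions.

**Assumption 1.** The iterates lie in a compact set $\Omega$.

**Assumption 2.** The functions $f$ and $g_i$, $i\in I$, are continuously differentiable.

**Assumption 3.** At least one of the following holds.

(a) Every $\bar x\in X\cap\Omega$ has a neighbourhood on which $\operatorname{dist}(x,X)$ is at most a constant multiple of $h(x)$.

(b) The restrictions of $g_1,\dots,g_m$ to closed balls are definable in one o-minimal structure on the real field.

The algorithm keeps $h(x^k)\le h(x^0)+8\tau_0$, so Assumption 1 holds whenever that level set of $h$ is bounded. Condition (a) is the local error bound. It holds for affine constraints and under MFCQ. For $C^2$ data it also follows from the constant rank and constant positive linear dependence conditions [2]. Condition (b) holds for analytic functions, for semialgebraic functions, and for functions built from semialgebraic ones with $\exp$ and $\log$ [13].

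Under (a), compactness gives $\kappa\ge1$ and $h_*>0$ such that

$$\operatorname{dist}(x,X)\le\kappa h(x)\qquad\text{for all }x\in\Omega\text{ with }h(x)\le h_*.\tag{3.1}$$

Fix $L\ge1$ that bounds $|f|$, $h$, $\|\nabla f\|$ and every $\|\nabla g_i\|$ within distance 1 of $\Omega$. For $0\le t\le1$, let

$$\omega(t)=\max\{\|\nabla\phi(x')-\nabla\phi(x)\|\ :\ \phi\in\{f,g_1,\dots,g_m\},\ x\in\Omega,\ \|x'-x\|\le t\}.$$

This function is nondecreasing and tends to 0 as $t\to0$. Assumptions 1 and 2 are in force throughout this section. The letters $c,C$ denote positive constants, which may change from line to line and depend only on $L$, $\beta$ and $\gamma$.

Assumption 3 enters only through the next lemma. Its definable case is a variant of Kurdyka's inequality [23].

**Lemma 1.** *Under Assumption 3 there are $\delta>0$ and a nondecreasing function $\psi\colon(0,\delta]\to(0,1]$, with $\int_0^\delta dt/\psi(t)<\infty$, such that*

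$$\|A(x)y\|\ge\psi(h(x))\tag{3.2}$$

*whenever $x\in\Omega$, $0<h(x)\le\delta$, $y\in\Delta$ and $y^Tg(x)\ge h(x)/2$. Under (3.1) one may take $\psi\equiv1/(4\kappa)$ and any $\delta\le\min\{h_*,1/\kappa\}$ with $\omega(\kappa\delta)\le1/(4\kappa)$.*

*Proof.* Assume (3.1), and let $x'$ be a point of $X$ nearest to $x$. Since $\|x'-x\|\le\kappa h(x)$,

$$0\ge y^Tg(x')\ge \tfrac12h(x)-\kappa h(x)\big(\|A(x)y\|+\omega(\kappa\delta)\big).$$

Hence $\|A(x)y\|\ge1/(4\kappa)$.

Now assume (b). We use three standard facts [13]. Derivatives of definable functions are definable. A definable family of nonempty sets has a definable selection. A definable function on an interval $(0,t_0)$ is $C^1$ and monotone on some smaller interval $(0,t_1)$.

Let $K\supseteq\Omega$ be a closed ball, and consider the compact sets

$$Z_t=\{(x,y)\in K\times\Delta\mid h(x)=t,\ y^Tg(x)\ge t/2\}.$$

By o-minimality, $Z_t$ is either empty for all small $t>0$ or nonempty for all small $t>0$. In the first case there is nothing to prove. In the second, select definably a minimizer $(x(t),y(t))$ of $\|A(x)y\|$ on $Z_t$. The coordinates of $x(t)$ are bounded, $C^1$ and monotone near 0. Therefore $\|\dot x\|$ is integrable near 0.

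Put $q_i(t)=g_i(x(t))/t\le1$. If $q_i$ is bounded near 0, then $t\dot q_i\to0$. Indeed, $t\dot q_i$ has a finite or infinite limit, and a nonzero limit would make $q_i$ unbounded. If $q_i$ is unbounded, then $q_i\to-\infty$ as $t\downarrow0$, so $\dot q_i\ge0$ near 0. Consequently, for small $t$,

$$\dot x(t)^TA(x(t))y(t)=\sum_{i\in I}y_i(t)\big(q_i(t)+t\dot q_i(t)\big)\ge\tfrac12-o(1)\ge\tfrac13.$$

Thus $\|A(x)y\|\ge1/(3\|\dot x(t)\|)$ on $Z_t$. If $\|\dot x\|$ is bounded near 0, take $\psi$ constant. Otherwise $\|\dot x\|$ is nonincreasing near 0 and tends to infinity, and we take $\psi=1/(3\|\dot x\|)$ with $\delta$ small. □

Lemmas 2–5 do not use Assumption 3.

**Lemma 2.** *At an iteration that is not free, Step 3 terminates. Moreover $z\ge0$, $\|z\|_1\ge1/2$, $y\in\Delta$, and*

$$\|\theta_J\nabla f+Az\|\le\beta\sigma_J/2,\tag{3.3}$$

$$h\ge5\tau,\qquad y^Tg\ge h/2,\qquad h-y^Tg\le3\tau,\qquad\sum_{i\in I}y_i|g_i|\le h_\tau+3\tau.\tag{3.4}$$

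*Proof.* Write $|v|_j=(v^TB_j^{-1}v)^{1/2}$. By (2.2) and (2.3),

$$B_jd_j=-(\theta_j\nabla f+b),\tag{3.5}$$

and $|\theta_j\nabla f|_j$ equals either $0$ or $|b|_j$. Hence

$$\frac{\sigma_j}{\beta}\|d_j\|^2\le d_j^TB_jd_j\le4|b|_j^2\le\frac{4\beta L^2}{\sigma_j}.$$

It follows that

$$\|d_j\|\le2\beta L/\sigma_j,\tag{3.6}$$

so the loop terminates. The definitions of $z$ and $B_J$ turn (3.5) into $\theta_J\nabla f+Az=-\sigma_JHd_J$. Since $\|d_J\|\le1/2$, this gives (3.3).

We have $|a_i^Td_J|\le1/2$, and so $p_i/2\le z_i\le3p_i/2$. Thus $\|z\|_1\ge1/2$ and $0\le y_i\le3p_i$. Each difference $h_\tau-g_i$ is nonnegative, so (2.1) yields

$$\sum_{i\in I}y_i(h_\tau-g_i)\le3\tau.$$

As $h_\tau\ge6\tau$, we have $5\tau\le h\le h_\tau$ and $y^Tg\ge h_\tau-3\tau\ge h_\tau/2$. This proves the first three inequalities of (3.4). The last follows from $|g_i|\le h_\tau+(h_\tau-g_i)$. □

**Lemma 3.** *At every iteration that is not closing,*

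$$\pi\ge c\,2^J\tau.\tag{3.7}$$

*If the iteration is neither closing nor free, then*

$$-b^Tu\ge c\tau,\qquad\sum_{i\in I}p_i(a_i^Tu)^2\le C\,(-b^Tu).\tag{3.8}$$

*In that case $\sigma_J\le C\pi$ at an $h$-iteration, while $\theta_J>0$ and $\sigma_J/\theta_J\le C\pi$ at a bent iteration.*

*Proof.* At a free iteration, $J=0$ and $\pi=\|\nabla f\|>\tau$. Otherwise put $j=J-1$, so that $\|d_j\|>1/(2\Gamma)\ge1/(2L)$. The weights outside $W$ sum to at most $\sigma_0$. Hence, for all $s\in R^n$,

$$(b^Ts)^2\le\sum_{i\in I}p_i(a_i^Ts)^2\le\sum_{i\in W}p_i(a_i^Ts)^2+\sigma_0L^2\|s\|^2\le\beta L^2\,s^TB_js.\tag{3.9}$$

At an $h$-iteration, $-b^Td_j=d_j^TB_jd_j$. At a bent iteration, $b$ and $\theta_j\nabla f$ have the same $|\cdot|_j$-norm, so (3.5) gives

$$-b^Td_j=-\theta_j\nabla f^Td_j=\tfrac12d_j^TB_jd_j.\tag{3.10}$$

In both cases

$$-b^Tu\ge\tfrac12\|d_j\|\,u^TB_ju\ge\frac{u^TB_ju}{4L}\ge\frac{\sigma_J}{8\beta L}.\tag{3.11}$$

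Together with (3.9) and $\sigma_J\ge\tau/L$, this proves (3.8). At an $h$-iteration we have $\pi=-b^Tu$ and $\sigma_J=2^J\tau$, so (3.11) also gives the other claims.

Consider a bent iteration. By (3.10), $\theta_j>0$, and by (3.11),

$$\pi=-b^Tu/\theta_j\ge c\,\sigma_J/\theta_j.$$

The relation $B_j\preceq B_J\preceq2B_j$ implies $\theta_j\le\sqrt2\,\theta_J$. Hence $\theta_J>0$ and $\sigma_J/\theta_J\le C\pi$.

Finally, (3.6) gives $\sigma_j<4\beta L^2$. Thus $\|B_j\|\le C$ and $|\nabla f|_j\ge c\|\nabla f\|$. Taking $s=B_j^{-1}b$ in (3.9) gives $|b|_j^2\le\beta L^2$. Therefore $\theta_j\le C/\|\nabla f\|$, and $\pi\ge c\,\sigma_J\|\nabla f\|=c\,2^J\tau$. □

**Lemma 4.** *There is $c_1\in(0,1]$, depending only on $L$, $\beta$ and $\gamma$, such that Step 7 terminates with $t_k\ge r(\tau_k)/2$, where*

$$r(\tau)=\sup\{t\in(0,c_1\tau/\ell]\mid\omega(t)\le c_1\tau\}>0.$$

*Proof.* Let $t\le c_1\mu$ and $\omega(t)\le c_1\tau$, with $c_1\le1/L$ sufficiently small. At an $f$-iteration, (3.7) gives

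$$f(x+tu)\le f(x)-t\pi+t\omega(t)\le f(x)-\tfrac12t\pi.$$

At a free iteration that is not closing, $h_\tau(x+tu)\le6\tau+Lt\le8\tau$.

At the other iterations, we use $g_i(x+tu)\le g_i(x)+ta_i^Tu+t\omega(t)$ and $|ta_i^Tu|\le\mu$. The inequalities $e^s\le1+s+s^2$ for $|s|\le1$ and $\log(1+s)\le s$ yield

$$\begin{aligned}h_\tau(x+tu)-h_\tau(x)&\le\mu\log\sum_{i\in I}p_ie^{ta_i^Tu/\mu}+t\omega(t)\\&\le tb^Tu+\frac{t^2}{\mu}\sum_{i\in I}p_i(a_i^Tu)^2+t\omega(t)\le\tfrac12tb^Tu<0.\end{aligned}$$

The third inequality follows from (3.8).

Since $\gamma\le1/2$, $\bar h_k\ge h_\tau(x)$ and $\bar f_k\ge f(x)$, the point $x+tu$ is acceptable in every case. Thus all $t<r(\tau)$ are acceptable. The search starts at $\mu\ge r(\tau)$ and halves $t$, which proves the claim. □

These lemmas may be applied at a single iterate with $\Omega=\{x^k\}$. Hence the algorithm is well defined for all $C^1$ data.

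Steps 6 and 8 imply

$$\begin{aligned}&\bar h_{k+1}\le\bar h_k-\gamma t_k\pi_k,\quad \bar f_{k+1}\le\bar f_k+Lt_k&&\text{at an $h$-iteration},\\&\bar f_{k+1}\le\bar f_k-\gamma t_k\pi_k&&\text{at an $f$-iteration}.\end{aligned}\tag{3.12}$$

For closing iterations this uses $h_{\tau/2}\le h_\tau$. Note also that $|\bar f_k|\le L$.

A *stage* is a maximal run of iterations with the same $\tau$. Within a stage, an $f$-iteration can be followed only by $f$-iterations, by Definition 3.

**Lemma 5.** *A stage with tolerance $\tau$ has at most $C/(\tau r(\tau))$ iterations and solves at most $C/(\tau r(\tau))$ linear systems. In particular, $\tau_k\to0$ and $t_k\to0$.*

*Proof.* Let the stage start at the point $x'$. Just after an $h$-iteration that is not closing, $\bar h_{k+1}\ge h_\tau(x^{k+1})\ge-L\tau$. Summing (3.12) within the stage gives

$$\gamma\sum_{h\text{-iterations}}t_k\pi_k\le h(x')+(1+L)\tau,\qquad\gamma\sum_{f\text{-iterations}}t_k\pi_k\le2L.\tag{3.13}$$

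By Lemmas 3 and 4, each iteration that is not closing has $t_k\pi_k\ge c\,2^{J_k}\tau r(\tau)$. The sum of $2^{J_k}$ over these iterations is therefore at most $C/(\tau r(\tau))$. Iteration $k$ solves at most $2(J_k+1)\le2^{J_k+1}$ systems. The stage has one closing iteration, which solves at most two. □

**Lemma 6.** *At an $h$-iteration, $S(x,y)\le\|Ay\|+3\tau$. Moreover, $\|Ay\|\le\beta\tau$ if the iteration is closing, and $\|Ay\|\le C\pi$ if it is not.*

*Under Assumption 3, every $f$-iteration with $8\tau\le\delta$ satisfies*

$$\|\hat\lambda\|_1\le\frac{2\|\nabla f\|}{\psi(\tau)},\qquad R(x,\hat\lambda)\le C\Big(\pi+\frac{\tau}{\psi(\tau)}\Big).\tag{3.14}$$

*Proof.* At an $h$-iteration, Lemma 2 gives $\|Ay\|\le2\|Az\|\le\beta\sigma_J$. The first claims now follow from (3.4) and Lemma 3.

At a free iteration, $\hat\lambda=0$ and $R(x,0)\le\pi+9\tau$. This proves (3.14), since $\psi\le1$.

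Consider a bent iteration, and abbreviate $\psi=\psi(\tau)$. Here $5\tau\le h\le8\tau$, so (3.2) and (3.4) give $\|Ay\|\ge\psi$. If $\theta_J>0$, put $\lambda=z/\theta_J=\|\lambda\|_1y$ and $\rho=\|\nabla f+A\lambda\|$. Lemma 2 then gives

$$\rho\le\frac{\beta\sigma_J}{2\theta_J},\qquad\|\lambda\|_1\le\frac{\|\nabla f\|+\rho}{\psi},\qquad R(x,\lambda)\le\rho+8\tau+11\tau\|\lambda\|_1.\tag{3.15}$$

Step 4 selects $\lambda$ only if $\rho\le\|\nabla f\|$, which proves the first inequality in (3.14). For the second, it suffices to bound either $R(x,\lambda)$ or $R(x,0)$.

*Case I: the iteration is not closing.* Lemma 3 gives $\theta_J>0$ and $\rho\le C\pi\le CL$. Now apply (3.15).

*Case II: the iteration is closing and $\beta\sigma_0>\psi/2$.* Then $\|\nabla f\|=\tau/\sigma_0<2\beta\tau/\psi$, so $R(x,0)\le C\tau/\psi$.

*Case III: the iteration is closing and $\beta\sigma_0\le\psi/2$.* By (3.3),

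$$\theta_0\|\nabla f\|\ge\|Az\|-\beta\sigma_0/2\ge\psi/4.$$

Thus $\theta_0>0$ and $\rho\le2\beta\sigma_0\|\nabla f\|/\psi$. The last quantity equals $2\beta\tau/\psi$ and is at most $\|\nabla f\|$. Again apply (3.15). □

Monotonicity of $\psi$ gives $\tau/\psi(\tau)\le2\int_{\tau/2}^{\tau}dt/\psi(t)$. Therefore

$$\lim_{\tau\downarrow0}\frac{\tau}{\psi(\tau)}=0,\qquad\sum_{s:\ 2^{-s}\tau_0\le\delta}\frac{2^{-s}\tau_0}{\psi(2^{-s}\tau_0)}<\infty.\tag{3.16}$$

Fix $\tau_*\in(0,\delta/16]$ such that $\beta\tau<\psi(\tau)$ for all $\tau\le\tau_*$.

**Lemma 7.** *Let Assumption 3 hold, and consider a stage with $\tau\le\tau_*$. If it closes with an $h$-iteration, then $h>\delta$ at that iteration. If it closes with an $f$-iteration, then so does every later stage, and $h(x^k)\le16\tau_k$ throughout the later stages.*

*Proof.* A closing $h$-iteration has $h\ge5\tau$, $y^Tg\ge h/2$ and $\|Ay\|\le\beta\tau<\psi(\tau)$. By Lemma 1, this forces $h>\delta$.

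Suppose that the stage closes with an $f$-iteration. The next stage has tolerance $\tau'=\tau/2$ and starts with $\bar h\le8\tau=16\tau'$. By Definition 3 and (3.12), all its iterates satisfy $h\le16\tau'\le\delta$. By the first part it closes with an $f$-iteration. Induction completes the proof. □

**Theorem 1.** *Under Assumptions 1–3, exactly one of the following holds for Algorithm 1.*

*(i) Every accumulation point of $\{x^k\}$ is an infeasible stationary point.*

*(ii) There are indices $j(k)\le k$ such that*

$$\|x^k-x^{j(k)}\|+R(x^{j(k)},\lambda^k)\to0\qquad(k\to\infty).\tag{3.17}$$

*In particular, every accumulation point of $\{(x^k,\lambda^k)\}$ is a KKT pair of (1.1).*

*Under Assumption 3(a), the sequence $\{\lambda^k\}$ is bounded. In case (ii) we then have $R(x^k,\lambda^k)\to0$, and every accumulation point of $\{x^k\}$ is a KKT point.*

*Proof.* By Lemmas 5 and 7, one of the following two cases occurs.

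*Case I: all sufficiently late stages close with an $h$-iteration.* Then all late iterations are $h$-iterations, so $\bar h_k$ is eventually nonincreasing. By Lemma 7 it stays above $\delta$. Hence (3.12) gives $\sum_kt_k\pi_k<\infty$. The filter holds at most $M+1$ pairs, all from the current stage, so

$$\delta<\bar h_k\le h(x^k)+(1+ML)\tau_k$$

for large $k$. Every accumulation point $x^*$ therefore has $h(x^*)\ge\delta$.

Fix $\eta>0$, and call an index $j$ good if $\pi_j\le\eta$. Closing indices are good, so there are infinitely many good indices. The sum of $t_i$ over the other indices is finite. Let $j$ be the last good index not exceeding $k$. As $k\to\infty$, we have $j\to\infty$ and

$$\|x^k-x^j\|\le\sum_{i=j}^{k-1}t_i\le t_j+\sum_{i>j,\ i\text{ not good}}t_i\to0.\tag{3.18}$$

Lemma 6 gives $S(x^j,y^j)\le C(\eta+\tau_j)$. By compactness of $\Delta$, we obtain $\min_{y\in\Delta}S(x^*,y)\le C\eta$. Since $\eta$ is arbitrary, (i) holds.

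*Case II: all sufficiently late stages close with an $f$-iteration.* In a late stage, $h\le16\tau\le\delta$ and no $h$-iteration is closing. By Lemmas 1, 2 and 6, each of its $h$-iterations has $\pi_k\ge c\|Ay\|\ge c\,\psi(\tau)$. By (3.13), the total length of these steps is at most $C\tau/\psi(\tau)$. Summing over the stages with (3.16), and then using (3.12) and $|\bar f_k|\le L$, we get

$$\sum_{h\text{-iterations}}t_k<\infty,\qquad\sum_{f\text{-iterations}}t_k\pi_k<\infty.\tag{3.19}$$

Fix $\eta>0$, and now call $j$ good if it is an $f$-iteration with $\pi_j\le\eta$. There are again infinitely many good indices. By (3.19), the sum of $t_i$ over the others is finite, so (3.18) holds for the last good index $j\le k$. Step 5 and (3.14) give, for large $k$,

$$e_k\le R(x^j,\hat\lambda^j)+\sum_{i=j}^{k-1}t_i\le C\Big(\eta+\frac{\tau_j}{\psi(\tau_j)}\Big)+\sum_{i=j}^{k-1}t_i.$$

Thus $\limsup_k e_k\le C\eta$ for every $\eta>0$, and so $e_k\to0$.

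Let $j(k)$ be the last index not exceeding $k$ at which the first term attained the minimum in Step 5. Then $\lambda^k=\hat\lambda^{j(k)}$ and

$$e_k=R(x^{j(k)},\lambda^k)+\sum_{i=j(k)}^{k-1}t_i.$$

This proves (3.17). The assertion about accumulation pairs follows from the continuity of $R$. Also, (3.17) implies $h(x^k)\to0$, so (i) and (ii) exclude each other.

Finally, let Assumption 3(a) hold, and take $\psi\equiv1/(4\kappa)$. At $h$-iterations $\hat\lambda^k=0$, so (3.14) gives

$$\|\hat\lambda^k\|_1\le8\kappa\|\nabla f(x^k)\|\qquad\text{for all large }k.\tag{3.20}$$

Hence $\{\lambda^k\}$ is bounded. The remaining claims follow from (3.17) and the uniform continuity of $R$ on compact sets. □

**Remark 3.** Suppose that the gradients of the active and violated constraints are linearly independent throughout $\Omega$, which is the setting of [30]. Then Assumption 3(a) holds and alternative (i) is impossible, so Theorem 1 gives the conclusion stated there. Under Assumptions 1–3 alone, Lemma 7 excludes alternative (i) whenever $x^0$ is feasible and $\tau_0\le\tau_*$.

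**Remark 4.** In case (ii), every accumulation point of $\{x^k\}$ is a limit of points whose residuals $R$ tend to zero. This is the complementary approximate KKT condition of [4]. It implies the KKT conditions at any point with the cone-continuity property [3]. Under Assumption 3(b) alone, KKT points need not exist, as the problem $\min\{x\mid x^2\le0\}$ shows.

**Remark 5.** A standard argument shows that the error bound is necessary for a multiplier estimate of the form (3.20) to hold for all objectives. Suppose that, for every smooth $f$, each minimizer $x$ in a fixed neighbourhood of $\bar x\in X$ has a multiplier with $\|\lambda\|_1\le\kappa'\|\nabla f(x)\|$. Take $f=\frac12\|\cdot-w\|^2$ with $w$ near $\bar x$, and let $x$ be a point of $X$ nearest to $w$. Then

$$\|w-x\|^2=\lambda^TA(x)^T(w-x)\le\kappa'\|w-x\|\big(h(w)+o(\|w-x\|)\big).$$

Hence $\operatorname{dist}(w,X)\le2\kappa'h(w)$ for all $w$ near $\bar x$.

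## 4. Complexity results

We now count all the linear systems solved by the algorithm, including those of the inner loop.

**Theorem 2.** *Let Assumptions 1 and 2 and the error bound (3.1) hold. Suppose that $\omega(t)\le Lt^\nu$ on $[0,1]$ for some $\nu\in(0,1]$. There are $K,\delta>0$, depending only on $L,\nu,\kappa,h_*,\beta,\gamma$ and $\tau_0$, with the following property. For every $\varepsilon\in(0,1]$, Algorithm 1 needs at most*

$$K\Big(\frac{1+\log m}{\varepsilon^{2}}+\frac1{\varepsilon^{1+1/\nu}}\Big)\tag{4.1}$$

*iterations, and at most that many linear systems, to reach an index $k$ at which*

$$R(x^k,\hat\lambda^k)\le\varepsilon\quad\text{and}\quad\|\hat\lambda^k\|_1\le8\kappa\|\nabla f(x^k)\|,$$

*or*

$$h(x^k)>\delta\quad\text{and}\quad S(x^k,y^k)\le\varepsilon.$$

*If $\nu=1$, the bound is $O(\varepsilon^{-2}(1+\log m))$, and it also holds for the number of evaluations of $(f,g)$ and $(\nabla f,A)$.*

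*Proof.* Apply Lemma 1 with

$$\psi\equiv\frac1{4\kappa},\qquad\delta=\min\{h_*,\ \kappa^{-1}(4\kappa L)^{-1/\nu}\}.$$

We may take $\tau_*=\min\{\delta/16,\ 1/(8\beta\kappa)\}$.

Consider the closing iteration of a stage with $\tau\le\tau_*$, where $\pi=0$. If it is an $h$-iteration, Lemmas 6 and 7 give $h>\delta$ and $S\le(\beta+3)\tau$. If it is an $f$-iteration, (3.14) gives the multiplier bound and $R\le4C\kappa\tau$, where $C$ is the constant in (3.14). One of the two conclusions therefore holds as soon as $\tau\le c_2\varepsilon$, where

$$c_2=\min\{\tau_0,\ \tau_*,\ 1/(\beta+3),\ 1/(4C\kappa)\}.$$

Let $\tau'$ be the first tolerance that is at most $c_2\varepsilon$. Then $\tau'\ge c_2\varepsilon/2$. The tolerances used up to that stage have the form $2^s\tau'$ with $s\ge0$, and the function $r$ is nondecreasing. By Lemma 5, the numbers of iterations and of linear systems up to the end of that stage are at most

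$$\sum_{s\ge0}\frac{C}{2^s\tau'\,r(\tau')}=\frac{2C}{\tau'\,r(\tau')}.$$

Since

$$r(\tau)\ge\min\{c_1\tau/\ell,\ (c_1\tau/L)^{1/\nu}\},$$

we obtain (4.1).

If $\nu=1$, then $r(\tau)\ge c_1\mu/L$. By Lemma 4, each line search then tests at most $2+\log_2(L/c_1)$ points. Derivatives are evaluated at most once per iteration, which proves the last claim. □

**Remark 6.** The constant $K$ does not depend on the memory $M$ or on the smallest singular value of any Jacobian. For $\nu=1$, the exponent 2 cannot be lowered in an evaluation bound that is independent of the dimension. Even without constraints, finding a point with $\|\nabla f\|\le\varepsilon$ requires order $\varepsilon^{-2}$ evaluations in the worst case, given a bound on the initial optimality gap and on the Lipschitz constant of the gradient [8]. We do not know whether the factor $1+\log m$ can be removed.
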